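# On the Price of Imperfect Pretraining: Tight Limits of Sequential Test-Time Compute

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential test-time compute (TTC) feeds a language model's own answers back into its context. Yu, Di, Gu and Zhou (2025) proved that this beats best-of-$n$ (BoN) sampling when the model is exactly the Bayesian predictor of a mixture of reference policies, all of which obey a margin condition. We determine how far these assumptions can be relaxed. Suppose that the optimal answer comes from an expert policy of weight $p$, that a fraction $\delta$ of the corpus is arbitrary, and that the model has excess log-loss $\eta\lesssim p$. Every nondegenerate family of policies has an explicit exponent $\theta\in(0,1)$ such that, up to logarithms,
$$1+\delta^\theta/p+(\eta^\theta/p)^{1/(1-\theta)}$$
queries are necessary and sufficient. The full sequential gain therefore requires errors of order $p^{1/\theta}$, far below the weight of the expert. Under the margin condition, we also find the minimax query complexity up to constants. Attaining it requires showing the model low-reward answers, and the original reward filter can fail at every budget.

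## 1 Introduction

Test-time compute improves a large language model (LLM) by spending more queries on one prompt. BoN draws independent answers and keeps the one with the highest reward. Sequential methods also place earlier answers in the context, which changes the distribution of later ones (Snell et al., 2024).

Yu et al. (2025) explained this advantage through a mixture model of pretraining. The corpus is written by several reference policies. One of them, which we call the expert, has weight $p$ and produces the optimal answer with probability $1/M$, so BoN may need $M/p$ queries. Their algorithm, RF-SeqBoN, keeps only high-reward answers in the context. If each such answer is evidence for the expert, then $\widetilde O(M+\sqrt{M/p})$ queries suffice, for a fixed margin and acceptance rate. Their lower bound for sequential algorithms is $\Omega(M)$.

This analysis asks the LLM to be exactly Bayesian on every context. However, filtered contexts are useful because they are unusual, and pretraining controls a model only on contexts that occur in its corpus. This leads to our first question:

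> *How accurate must pretraining be for sequential TTC to beat BoN?*

The margin condition is also demanding, because it must hold for every reference policy, however little of the corpus that policy wrote. We therefore also ask:

> *Which sequential strategy is optimal when both assumptions hold only approximately?*

We answer both questions with matching bounds. Let $\eta$ be the excess log-loss of the LLM, and let $\delta$ be the fraction of the corpus about which nothing is assumed. Our contributions are as follows.

- **Limits of sequential TTC.** For every nondegenerate family of reference policies, we determine the query complexity up to logarithms (Theorem 4.2). The lower bound allows any selection, ordering and repetition of answers, and it holds even if the algorithm knows the LLM.

- **An optimal sequential method.** With margin $\Delta$ and acceptance rate $q$, put $\theta=\Delta/\log(1/q)$. The minimax query complexity is
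$$\log\frac1p+M+\frac{M\delta+(M\delta)^\theta}{p}+\Big(\frac{\eta^\theta}{p}\Big)^{1/(1-\theta)},$$
up to constants that depend only on $q$ and $\Delta$ (Theorem 5.3). It is attained by filtering a short seed and then letting the model run unfiltered. Every method that feeds back only high-reward answers is polynomially suboptimal (Proposition 5.2).

- **An exchange rate between data and compute.** For maximum likelihood pretraining on $T$ trajectories, followed by $n$ queries, the worst-case frontier is $T^\theta n^{1-\theta}\asymp1/p$, up to the log-size of the model class (Corollary 5.6).

Section 3 describes the model. Section 4 treats a fixed family of policies, Section 5 gives the minimax result, and Section 6 concludes. Complete proofs are in the appendices.

**Notation.** We write $\mathcal A^*$ for the finite sequences over $\mathcal A$, $hy$ for concatenation, $s^k$ for $k$ copies of $s$, and $[a]$ for the point mass at $a$. A policy $\pi$ is a distribution on $\mathcal A$, and $\pi(h)=\prod_i\pi(h_i)$. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants whose dependence is stated in each section.

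## 2 Related Work

**Theory of TTC.** Huang et al. (2025) characterize parallel TTC through coverage. Yu et al. (2025), the closest work, introduce the mixture model for TTC, the margin condition and the burn-in phase that we use. Zhu and Lu (2026) and Golowich et al. (2026) prove lower bounds for guided sampling with imperfect reward or value models. Here the reward is exact and the generator is imperfect. Wolf et al. (2026) show that reflection-driven search tolerates a small loss measured on search transcripts. Our loss is measured on a reward-free corpus, and the shift from that corpus to the queried contexts determines our rates.

**Mixture models of in-context learning.** Xie et al. (2022) interpret in-context learning as Bayesian inference, and Wies et al. (2023) allow an error that is uniformly small over contexts. Wolf et al. (2024) show that a prompt of logarithmic length can elicit a rare mixture component. Baker et al. (2026) optimize prompts through the latent posterior. We quantify how much elicitation survives an error that is small only on average.

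**Pretraining versus inference.** Jones (2021) observed a log-linear trade-off between training and search in board games. Javanmard et al. (2025) and Levi (2026) analyze related trade-offs in linear models. Chen et al. (2025) connect pretraining loss to coverage, and hence to BoN. We know of no earlier bound that trades pretraining error against the query complexity of all sequential algorithms.

**Classical tools.** Our contamination model is that of Huber (1964). One lower bound adapts the change of measure behind Lundberg's inequality (Asmussen and Albrecher, 2010). Another uses the averaging argument for bandits (Auer et al., 2002). Our rule for abandoning a run is a one-sided sequential test, as in the search for a biased coin (Chandrasekaran and Karp, 2014).

## 3 Preliminaries

**Task Description.** We fix a prompt and omit it from the notation. The answer set $\mathcal A$ is finite. The reward $r:\mathcal A\to[-1,1]$ has a unique maximizer $a^\star$, with $r(a^\star)=1$. A *model* $Q$ assigns a distribution $Q(\cdot\mid h)$ on $\mathcal A$ to each context $h\in\mathcal A^*$. We write $Q(h)=\prod_iQ(h_i\mid h_{<i})$.

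**Definition 3.1 (Sequential algorithm).** At each step, the algorithm chooses a context $h$ made of previously generated answers, in any order and with any multiplicities. It receives $a\sim Q(\cdot\mid h)$ and $r(a)$. It *succeeds* once it generates $a^\star$. For a class $\mathcal C$ of instances, $n^\star(\mathcal C)$ is the least $n$ such that one algorithm succeeds within $n$ queries with probability at least $1/2$ on every instance in $\mathcal C$.

**Remark 3.2.** This definition covers every method studied by Yu et al. Repeating an algorithm $\lceil\log_2(2/\epsilon)\rceil$ times and returning the best answer gives expected regret at most $\epsilon$. Our minimax lower bound also holds if contexts may contain answers that were never generated (Appendix B.5).

**Pretraining of LLM.** The clean source mixes an expert $\pi_\star$ with finitely many *ordinary* policies $\pi_\tau$, whose relative weights $v_\tau>0$ sum to one:
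$$P^\circ(h)=p\,\pi_\star(h)+(1-p)P_0(h),\qquad P_0(h)=\sum_\tau v_\tau\pi_\tau(h).$$
Throughout, $0<p\le1/2$ and $0\le\delta\le1/2$.

**Assumption 3.3 (Approximate realizability).** The corpus has law $P=(1-\delta)P^\circ+\delta R$ for an arbitrary model $R$. The LLM $Q$ satisfies
$$\mathrm{KL}(P\|Q):=\sum_{h\in\mathcal A^*}P(h)\,\mathrm{KL}\big(P(\cdot\mid h)\,\|\,Q(\cdot\mid h)\big)\le\eta.\tag{1}$$
We denote the set of such $Q$ by $\mathcal B(P^\circ;\delta,\eta)$.

**Remark 3.4.** Yu et al. assume $\delta=\eta=0$. By the chain rule, (1) bounds the total excess log-loss on trajectories of every length. Our lower bounds therefore also hold when only the loss per answer is bounded.

The *exact predictor* of $P$ uses the conditionals of $P$. Contexts with $P(h)=0$ do not enter (1). Unless we say otherwise, the exact predictor follows a fixed ordinary policy on them.

## 4 Fundamental limits of sequential test-time compute

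In this section we fix a family $F=(\pi_\star,(\pi_\tau,v_\tau)_\tau)$ in which the expert, and only the expert, can produce $a^\star$. Hidden constants depend only on $F$. BoN then needs $\Theta(1/p)$ queries on the clean source.

Let $U$ be the set of answers that some ordinary policy produces. Let $S=U\cap\operatorname{supp}\pi_\star$, which we assume is nonempty, and let $v=\min_\tau v_\tau$. Answers in $S$ are cheap to obtain, so an algorithm can use them to imitate the expert. The following exponent measures how well it can do so.

**Definition 4.1 (Elicitation exponent).** Define $\theta_F$ by
$$\frac1{1-\theta_F}=\sup_{\nu:\ \operatorname{supp}\nu=S}\ \frac{\min_\tau\mathrm{KL}(\nu\|\pi_\tau)}{\mathrm{KL}(\nu\|\pi_\star)}.$$
The family is *nondegenerate* if this supremum lies in $(1,\infty)$, so that $0<\theta_F<1$.

The supremum exceeds one when some blend of the answers in $S$ favors the expert over every ordinary policy. It is infinite only when a context listing $S$ rules out all ordinary policies. With a single ordinary policy $\pi_0$, the exponent solves the Cramér–Lundberg equation
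$$\sum_{a\in S}\pi_0(a)\big(\pi_\star(a)/\pi_0(a)\big)^{1/\theta}=1.$$

**Theorem 4.2 (Query complexity of a fixed family).** Let $F$ be nondegenerate, let $\theta=\theta_F$, and put
$$\Phi=1+\frac{\delta^\theta}p+\Big(\frac{\eta^\theta}p\Big)^{1/(1-\theta)}.$$
There are constants $c,C>0$, depending only on $F$, such that for all $0\le\eta\le cp$,
$$c\,\Phi\ \le\ n^\star\big(\mathcal B(P^\circ;\delta,\eta)\big)\ \le\ C\,\Phi\,\log^C(e/p).$$
Moreover:

- The lower bound holds even for algorithms that know $Q$. Its constant depends only on $\theta$, $v$ and $\pi_\star(S)$.
- The term $\delta^\theta/p$ is forced by an exact predictor, for a corpus with one additional reference policy.

*Proof Sketch.* By minimax duality, there is a policy $\rho$ such that $\pi_\star(h)\lesssim P_0(h)^{1-\theta}\rho(h)^\theta$ on $U^*$. Thus a cheap context that favors the expert over the ordinary policies favors $\rho$ even more. Adding $\rho$ with weight $\delta$ holds the expert's posterior at $O(p\delta^{-\theta})$.

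The same inequality shows that contexts in $U^*$ with a large expert posterior are rare. A model that caps this posterior at $u$ pays only $O(p\,(p/u)^{(1-\theta)/\theta})$ in log-loss, and it forces $\Omega(1/u)$ queries.

For the upper bound, we query a randomly ordered context whose composition is the optimal $\nu$. ∎

**Remark 4.3.** When $\eta\asymp p$, no sequential algorithm can guarantee better than the BoN rate $1/p$. A polylogarithmic budget requires $\delta,\eta\lesssim p^{1/\theta}$, up to logarithms. The restriction $\eta\lesssim p$ is natural, because the capped model also forces $\exp(\Omega(\eta/p))$ queries (Appendix A.2).

**Remark 4.4.** The lower bound does not rely on exact zeros. Let $U$ be any set that omits $a^\star$, and suppose each ordinary policy leaves $U$ with probability at most $\xi$. The same proof gives $n^\star\gtrsim\min\{\Phi,1/\xi\}$.

## 5 Optimal Test-Time Compute with Filtered and Released Sequences

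The upper bound in Theorem 4.2 depends on the number of answers and treats $\pi_\star(a^\star)$ as a constant. We now use rewards to remove the first dependence and to find the exact cost of the second. We impose the margin condition of Yu et al. on the clean source only.

**Assumption 5.1 (Margin).** For a known threshold $\gamma<1$, let $G=\{a:r(a)\ge\gamma\}$ be the set of *accepted* answers. Then
$$\pi_\tau(a)\le e^{-\Delta}\pi_\star(a)\ \text{ for all }\tau\text{ and }a\in G,\qquad P^\circ(G)\ge q,\qquad\pi_\star(a^\star)\ge1/M.$$

We fix $q,\Delta>0$ with $g:=qe^\Delta<1$. This is a mild restriction for small $p$, since the margin forces $P^\circ(G)\le p+e^{-\Delta}$. In this section, hidden constants depend only on $q$ and $\Delta$. We put
$$\theta=\frac\Delta{\log(1/q)},\qquad\text{so that}\qquad e^{-\Delta}=q^\theta,\quad g=q^{1-\theta}.$$
Let $\mathcal C(p,M,\delta,\eta)$ be the class of instances satisfying Assumptions 3.3 and 5.1, with any number of answers and policies.

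Our basic example has answers $b,d,s,a^\star$, with rewards $0,0,\frac12,1$ and threshold $\gamma=\frac12$. For $M\ge1/(1-g)$, its two policies are
$$\pi_0=(1-q)[b]+q[s],\qquad\pi_\star=g[s]+\Big(1-g-\frac1M\Big)[d]+\frac1M[a^\star].\tag{2}$$
It satisfies Assumption 5.1, with $S=\{s\}$ and $\theta_F=\theta$.

RF-SeqBoN with burn-in $m\ge0$ queries the empty context until it has $m$ accepted answers. After that, its context is the list of all accepted answers. One additional policy defeats it.

**Proposition 5.2 (Limits of filtering alone).** Add the reference policy $[s]$ to (2) with weight $\delta>0$, and let the LLM be the exact predictor.

- Any algorithm whose contexts contain only accepted answers needs at least $M\delta^\theta/(8p)$ queries.
- At every budget, RF-SeqBoN succeeds with probability $O\big(p(m+\delta^{-\theta})/M\big)$.

The second failure is avoided by limiting the number of filtered answers in the context. The first is avoided by letting the model continue freely, so that a run that follows the expert accumulates the expert's own typical answers. Runs that follow an ordinary policy have a lower acceptance rate and can be abandoned early.

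---

**Algorithm 1** Filter-and-Release Best-of-$n$ (FR-BoN)

**Require:** threshold $\gamma$, seed length $k$, test rate $\lambda$, run length $L$, budget $n$.

1. Query the empty context until $k$ answers are accepted. Let $h$ be their sequence.
2. Until the budget is spent, set $h'\gets h$ and, for $t=1,\dots,L$:
   - Sample $a\sim Q(\cdot\mid h')$ and append $a$ to $h'$, whatever its reward.
   - If fewer than $\lambda t$ of these $t$ answers are accepted, abandon the run.

**Ensure:** the generated answer with the highest reward.

---

**Theorem 5.3 (Minimax query complexity).** There is $c=c(q,\Delta)>0$ such that, for all $M\ge1/(1-g)$ and $0<\eta\le cp$,
$$n^\star\big(\mathcal C(p,M,\delta,\eta)\big)\ \asymp\ \log\frac1p+M+\frac{M\delta+(M\delta)^\theta}p+\Big(\frac{\eta^\theta}p\Big)^{1/(1-\theta)}.$$
The upper bound is attained by interleaving copies of Algorithm 1 with $L=\lceil M\rceil$, with $k$ given by (7), and with $\lambda=e^{-j\Delta/3}$ for the integers $1\le j\le2+3/\theta$.

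**Remark 5.4.** When the errors are negligible, the rate is $M+\log(1/p)$, compared with the earlier $\widetilde O(M+\sqrt{M/p})$. In the other direction, take $M$ bounded. No algorithm can keep the earlier guarantee once $\delta$ is polynomially larger than $p^{1/(2\theta)}$. For small margins, this threshold is an arbitrarily high power of $p$.

**Remark 5.5.** Take $\delta=p$, $M=1/p$ and negligible $\eta$. FR-BoN needs $O(1/p)$ queries, as if it sampled the expert directly. Methods that feed back only accepted answers need $\Omega(p^{\theta-2})$, and BoN needs $\Omega(p^{-2})$. With a logarithmic burn-in, the success probability of RF-SeqBoN tends to zero at every budget.

**Corollary 5.6 (Data versus compute).** Let $\delta=0$ and $M\ge1/(1-g)$, and let Assumption 5.1 hold. Let $Q$ maximize the likelihood of $T$ independent trajectories of length $N$ over a finite class $\mathcal F$ that contains $P$. Put $\eta_T=2\log(10|\mathcal F|)/T$.

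- Suppose $N\ge\log(1/p)/\Delta+\lceil M\rceil$ and $\eta_T\le cp$. With probability at least $0.9$ over the data, FR-BoN needs $O\big(\log(1/p)+M+(\eta_T^\theta/p)^{1/(1-\theta)}\big)$ queries.
- Suppose $T\ge1/p$ and $N$ is large enough. There are a source and a class with $|\mathcal F|=2$ such that, with probability at least $0.9$ over the data, every algorithm needs $T^\theta n^{1-\theta}\gtrsim1/p$.

## 6 Conclusion

We determined the query complexity of sequential TTC under imperfect pretraining. One exponent, computed from the reference policies, converts both corpus contamination and excess log-loss into a test-time budget. Under the margin condition, an optimal method filters for a limited time and then lets the model continue without filtering.

## A Proof in Section 4

Let $\mathcal T_0$ be the set of ordinary policies that are positive on all of $S$. The other policies have infinite divergence in Definition 4.1, so nondegeneracy makes $\mathcal T_0$ nonempty. Restrict the minimum to $\mathcal T_0$. The ratio then extends continuously to all distributions on $S$, because $\mathrm{KL}(\nu\|\pi_\star)\ge\log(1/\pi_\star(S))>0$. We write $\alpha=(1-\theta)/\theta$.

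### A.1 A geometric decomposition

**Lemma A.1.** There is a policy $\rho$ on $S$ such that
$$\pi_\star(h)\le\big(P_0(h)/v\big)^{1-\theta}\rho(h)^\theta\qquad\text{for all }h\in U^*.$$

*Proof.* For a distribution $\omega$ on $\mathcal T_0$ and $a\in S$, put
$$\bar\pi_\omega(a)=\prod_\tau\pi_\tau(a)^{\omega_\tau},\qquad z_\omega(a)=\big(\pi_\star(a)/\bar\pi_\omega(a)^{1-\theta}\big)^{1/\theta}.$$
Define
$$f(\nu,\omega)=(1-\theta)\sum_\tau\omega_\tau\mathrm{KL}(\nu\|\pi_\tau)-\mathrm{KL}(\nu\|\pi_\star)=\theta\sum_{a\in S}\nu(a)\log\frac{z_\omega(a)}{\nu(a)}.$$
Definition 4.1 gives $\max_\nu\min_\omega f=0$. The function $f$ is continuous on a product of simplices, concave in $\nu$ and linear in $\omega$. The maximum and minimum can therefore be exchanged (Sion, 1958). Hence some $\omega$ satisfies
$$0=\max_\nu f(\nu,\omega)=\theta\log\sum_az_\omega(a).$$
So $\rho=z_\omega$ is a policy, and $\pi_\star=\bar\pi_\omega^{1-\theta}\rho^\theta$ on $S$. For $h\in S^*$ we have $\bar\pi_\omega(h)\le\max_\tau\pi_\tau(h)\le P_0(h)/v$, which gives the claim. For $h\in U^*\setminus S^*$ we have $\pi_\star(h)=0$. ∎

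### A.2 Proof of the lower bound in Theorem 4.2

Every context lies in $U^*$ until an answer outside $U$ is generated, and $a^\star\notin U$. A union bound therefore gives
$$Q(\mathcal A\setminus U\mid h)\le u\ \text{ for all }h\in U^*\quad\Longrightarrow\quad\Pr(\text{success in }n\text{ queries})\le nu.\tag{3}$$
This holds whatever the algorithm knows. Since $n^\star\ge1$, it remains to treat $\delta>0$ and $\eta>0$ separately.

**Contamination.** Take $R=\rho$, and let $Q$ be the exact predictor. For $h\in U^*$, Lemma A.1 gives
$$P(h)\ge\tfrac14P_0(h)+\delta\rho(h)\ge\big(\tfrac14P_0(h)\big)^{1-\theta}\big(\delta\rho(h)\big)^\theta\ge\tfrac v4\,\delta^\theta\pi_\star(h).\tag{4}$$
The expert's posterior is thus at most $4p/(v\delta^\theta)$. Only the expert leaves $U$, so (3) gives $n^\star\ge v\delta^\theta/(8p)$.

**Excess loss.** Take $P=P^\circ$, and let $w(h)=p\pi_\star(h)/P(h)$. Fix $u>0$. At each $h\in S^*$ with $w(h)>u$, set
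$$Q(\cdot\mid h)=u\,\pi_\star+(1-u)P_0(\cdot\mid h).$$
Elsewhere, use the exact predictor. Then $Q$ satisfies the hypothesis of (3).

At a modified context, the log-sum inequality bounds the divergence by
$$w\log\frac wu+(1-w)\log\frac{1-w}{1-u}\le w\log\frac wu.$$
Therefore
$$\mathrm{KL}(P\|Q)\le p\sum_{h\in S^*:\,w(h)>u}\pi_\star(h)\log\frac{w(h)}u=p\int_u^\infty\sum_{h\in S^*:\,w(h)>y}\pi_\star(h)\,\frac{dy}y.\tag{5}$$

Let $\mathcal H_y$ consist of the $h\in S^*$ with $w(h)>y$ that have no proper prefix with this property. On $\mathcal H_y$ we have $P_0(h)\le2p\pi_\star(h)/y$. Substituting this into Lemma A.1 gives
$$\pi_\star(h)\le\big(2p/(vy)\big)^\alpha\rho(h).$$
Since $\mathcal H_y$ is prefix-free, $\sum_{h\in\mathcal H_y}\rho(h)\le1$. Every context in the inner sum of (5) extends a member of $\mathcal H_y$, and $\sum_{z\in S^*}\pi_\star(z)=1/(1-\pi_\star(S))$. Integrating,
$$\mathrm{KL}(P\|Q)\le\frac p{\alpha(1-\pi_\star(S))}\Big(\frac{2p}{vu}\Big)^\alpha.$$
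Choose $u$ so that the right side equals $\eta$. Then (3) gives
$$n^\star\ge\frac1{2u}\gtrsim\frac1p\Big(\frac\eta p\Big)^{1/\alpha}=\Big(\frac{\eta^\theta}p\Big)^{1/(1-\theta)}.\qquad∎$$

For $u<1$, using only $w\le1$ in (5) gives $\mathrm{KL}(P\|Q)\le p\log(1/u)/(1-\pi_\star(S))$. This proves the exponential bound in Remark 4.3. For Remark 4.4, replace $u$ by $u+\xi$ in (3).

### A.3 Transferring a guarantee to the LLM

Both of our upper bounds use the next lemma. A *run* from a seed $h$ repeatedly queries the LLM and appends the answer. It stops after at most $L$ queries, by a fixed rule that depends only on the new answers.

**Lemma A.2.** Let $\mu$ be a distribution on $\mathcal A^k$ such that, on its support,
$$\mu(h)\le B\pi_\star(h),\qquad\max_\tau\pi_\tau(h)\le\beta\pi_\star(h).$$
Suppose a run contains $a^\star$ with probability at least $\sigma$ when its answers are i.i.d. from $\pi_\star$. Suppose its mean length is at most $\ell$ when they are i.i.d. from any $\pi_\tau$. Assume $B\eta\le p\sigma/80$. Then, with probability at least $0.8$ over $h\sim\mu$, repeated runs from $h$ find $a^\star$ in at most
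$$\frac{160}\sigma\Big(L+\frac{\beta\ell+\delta BL}p\Big)$$
expected queries.

*Proof.* Put $H(h)=\sum_{y\in\mathcal A^L}\big(\sqrt{P(hy)}-\sqrt{Q(hy)}\big)^2$. Squared Hellinger distance is at most KL divergence, so
$$\sum_{h\in\mathcal A^k}H(h)\le\eta.\tag{6}$$
Hence $\mathbb E_\mu[H/\pi_\star]\le B\eta$. Similarly, $\mathbb E_\mu[R/\pi_\star]\le B$. By Markov's inequality, with probability at least $0.8$,
$$H(h)\le p\sigma\pi_\star(h)/8\qquad\text{and}\qquad R(h)\le10B\pi_\star(h).$$

Fix such an $h$. Let $\operatorname{len}(y)$ be the length of the run on the continuation $y$, and let $\operatorname{hit}(y)$ indicate that this run contains $a^\star$. Apply $x\le2x'+2(\sqrt x-\sqrt{x'})^2$ in both directions. This gives
$$\sum_yQ(hy)\operatorname{hit}(y)\ge\tfrac12(1-\delta)p\sigma\pi_\star(h)-H(h)\ge p\sigma\pi_\star(h)/8$$
and
$$\begin{aligned}\sum_yQ(hy)\operatorname{len}(y)&\le2(pL+\beta\ell+10\delta BL)\pi_\star(h)+2LH(h)\\&\le(3pL+2\beta\ell+20\delta BL)\pi_\star(h).\end{aligned}$$
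The runs are i.i.d. given $h$. By Wald's identity, the expected number of queries until success is at most the second sum divided by the first. ∎

### A.4 Proof of the upper bound in Theorem 4.2

The elementary inequality just used gives $Q(a)\ge P_0(a)/8-\eta$ for each $a\in S$. For small $c$, a constant number of queries to the empty context therefore generates all of $S$ with probability at least $0.95$.

Let $\nu$ maximize the extended ratio in Definition 4.1, and let $I=\mathrm{KL}(\nu\|\pi_\star)$. For $t\ge0$, put $k_a=\lfloor t\nu(a)/I\rfloor+1$ for $a\in S$, and $k=\sum_ak_a$. Let $\mu$ be uniform on the contexts with these counts.

Such a context has probability zero under each policy outside $\mathcal T_0$. For $\tau\in\mathcal T_0$,
$$\log\frac{\pi_\star(h)}{\pi_\tau(h)}\ge\frac tI\big(\mathrm{KL}(\nu\|\pi_\tau)-I\big)-O(1)\ge\frac t\alpha-O(1).$$
So we may take $\beta=O(e^{-t/\alpha})$.

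By the type-class bound (Cover and Thomas, 2006, Theorem 11.1.4), these contexts have total $\pi_\star$-probability at least
$$(k+1)^{-|\mathcal A|}\exp\Big(-\sum_ak_a\log\frac{k_a}{k\,\pi_\star(a)}\Big).$$
The sum equals $t$ at the unrounded counts $t\nu(a)/I$, and rounding changes it by $O(\log(t+2))$. All these contexts are equally likely under $\pi_\star$, so we may take $B=(t+2)^{O(1)}e^t$.

We apply Lemma A.2 with $L=\ell=1$ and $\sigma=\pi_\star(a^\star)$. For a large constant $C_1$, let
$$x=\max\{p,\ \delta^\theta,\ (\eta/p)^{1/\alpha}\}\le p\Phi,\qquad\Lambda=\big(C_1\log(e/p)\big)^{C_1}.$$

- If $\Lambda x\ge1$, use the empty seed, for which $B=\beta=1$. The lemma applies when $c\le\sigma/80$. It gives $O(1/p)=O(\Lambda\Phi)$ expected queries.
- Otherwise, take $t=\alpha\log(1/(\Lambda x))\le\alpha\log(1/p)$. For large $C_1$ we have $B\le(\sigma/80)x^{-\alpha}$. Thus $B\eta\le p\sigma/80$, $B\delta\le x$ and $\beta=O(\Lambda x)$. The lemma again gives $O(\Lambda\Phi)$ expected queries.

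Stop after five times this bound. The total failure probability is at most $0.05+0.2+0.2<1/2$. ∎

## B Proof in Section 5

### B.1 Proof of Proposition 5.2

Before success, every context has the form $s^j$. For family (2), Lemma A.1 holds with $\rho=[s]$ and $v=1$. So (4) gives $Q(a^\star\mid s^j)\le4p/(M\delta^\theta)$, which proves the first claim.

At context $s^j$, the next accepted answer is $a^\star$ with probability at most
$$\frac{P(s^ja^\star)}{P(s^{j+1})}\le\frac pM\min\Big\{\frac{4e^{j\Delta}}q,\ \frac{g^j}\delta\Big\}.$$
Use the first bound when $q^j>\delta$, and the second otherwise. Both geometric sums over $j$ are $O(\delta^{-\theta})$. RF-SeqBoN accepts at most $m+1$ answers at the empty context and at most one at each other context. A union bound proves the second claim. ∎

### B.2 Proof of the upper bound in Theorem 5.3

**The test.** The margin gives $\pi_\tau(G)\le e^{-\Delta}\pi_\star(G)$, and hence $\pi_\star(G)\ge q$. One of the listed rates satisfies
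$$e^{-2\Delta/3}\pi_\star(G)\le\lambda\le e^{-\Delta/3}\pi_\star(G).$$
We analyze this copy, since interleaving costs only a constant factor. With $\zeta=q(e^{-2\Delta/3}-e^{-\Delta})$, we have
$$\pi_\tau(G)+\zeta\le\lambda\le\pi_\star(G)-\zeta.$$
Let $W_t$ be the number of accepted answers among the first $t$, minus $\lambda t$. Let $\kappa$ be the first time that $W_t<0$.

Under $\pi_\tau$, Wald's identity gives $-1\le\mathbb EW_{\kappa\wedge L}\le-\zeta\,\mathbb E[\kappa\wedge L]$. So we may take $\ell=1/\zeta$.

Under $\pi_\star$, reversing the increments shows that $\Pr(\kappa>t)=\Pr(W_t=\max_{0\le j\le t}W_j)$. The running maximum grows only at such times, and by at most one. Hence, for every $N$,
$$\sum_{t=1}^N\Pr(\kappa>t)\ge\mathbb EW_N\ge\zeta N.$$
Letting $N\to\infty$ gives $\Pr(\kappa=\infty)\ge\zeta$. On this event, the run has at least $\lambda L\ge\zeta M$ accepted answers. Given the acceptance pattern, each is independently $a^\star$ with probability at least $1/M$. So we may take $\sigma=\zeta(1-e^{-\zeta})$.

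**The seed.** Let $k$ be the largest positive integer such that
$$pe^{k\Delta}\le1,\qquad M\delta\le c\,q^k,\qquad\eta\le c\,p\,g^k.\tag{7}$$
Set $k=0$ if there is none. Let $\mu$ be the law of $k$ independent draws from the first-answer distribution of $P^\circ$, conditioned on $G$.

For $a\in G$, the margin gives $P^\circ(a)/P^\circ(G)\le g^{-1}(1-p+pe^\Delta)\pi_\star(a)$. By Jensen's inequality,
$$(1-p+pe^\Delta)^k\le1-p+pe^{k\Delta}\le2.$$
So Lemma A.2 applies with $B=2g^{-k}$ and $\beta=e^{-k\Delta}$, provided $c\le\sigma/160$.

The actual seed is drawn from $Q$. Suppose $k\ge1$, and put $n_0=\lceil40k/q\rceil$. By Markov's inequality, $n_0$ independent first answers from $P^\circ$ include $k$ accepted ones with probability at least $39/40$. Their total variation distance from $n_0$ first answers of $Q$ is at most $n_0\delta+\sqrt{n_0\eta}$. Here we used that Hellinger distance bounds total variation, and that its square is subadditive over products.

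By (7), both $n_0\delta$ and $n_0\eta$ are at most $(41c/q)\sup_jjg^j$. For small $c$, we can therefore couple the actual seed with a draw from $\mu$ so that, with probability at least $0.95$, they agree and the seed costs at most $n_0$ queries.

**The total.** Since $k+1$ violates (7),
$$e^{-(k+1)\Delta}\le\max\Big\{p,\ (M\delta/c)^\theta,\ \big(\eta/(cp)\big)^{\theta/(1-\theta)}\Big\}.$$
Also, $M\delta g^{-k}\le ce^{-k\Delta}$ if $k\ge1$, while $M\delta g^{-k}=M\delta$ if $k=0$. Substitute these bounds into Lemma A.2, and add $n_0=O(\log(1/p))$. This gives the stated rate. As in Appendix A.4, the failure probability is at most $0.45$. ∎

### B.3 Proof of the lower bound in Theorem 5.3

It suffices to prove each term on a separate subclass.

**The terms in $M$ and $\eta$.** The exact predictor of (2) produces $a^\star$ with probability at most $1/M$ per query, so $n^\star\ge M/2$. Appendix A.2 gives the term in $\eta$. Its constant does not depend on $M$, because $v=1$ and $\pi_\star(S)=g$.

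**The logarithmic term.** Split $s$ in (2) into $K$ equally likely answers of reward $1/2$. Cap the expert's posterior at $p$ on those contexts in $S^*$ that contain a repeated answer. As in (5), the excess loss is at most
$$p\log(1/p)\sum_{j\ge2}g^jj^2/K.$$
This is below $\eta$ for large $K$, since $\eta>0$.

A context in $U^*$ that is available within $n$ queries either contains $b$, or is capped, or has length less than $n$. In each case, the model leaves $U$ with probability at most $2pe^{n\Delta}$. Success thus requires $2npe^{n\Delta}\ge1/2$. Together with $n\ge1$, this gives $n\gtrsim\log(1/p)$.

**The contamination term.** Let $\delta>0$. We hide the expert among decoys that never produce $a^\star$. Let $k\ge0$ be the least integer with $q^k\le M\delta$, and put $J=\lceil\delta/(pg^k)\rceil$. Replace $d$ in (2) by answers $d_1,\dots,d_J$ of reward zero, and let
$$\phi_j=g[s]+(1-g)[d_j].$$
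The decoy $R_j$ outputs $s^k$ and then samples i.i.d. from $\phi_j$.

In instance $i\in\{1,\dots,J\}$, the expert $\pi_{\star,i}$ is $\phi_i$ with mass $1/M$ moved from $d_i$ to $a^\star$. With $p'=(1-\delta)p$, the corpus is
$$P_i=p'\pi_{\star,i}+p'g^k\sum_{j\ne i}R_j+v_0\pi_0,$$
where $v_0$ makes the weights sum to one. The decoys have total weight at most $\delta$. Hence $v_0\ge(1-\delta)(1-p)\ge1/4$, and $P_i$ has the form in Assumption 3.3.

Let $Q_i$ be the exact predictor of $P_i$, completed on null contexts as specified below. We also define a model $\bar Q$ that does not depend on $i$ and never produces $a^\star$. Every context without $a^\star$ falls into one of four cases.

1. It contains $b$ or two different answers $d_j$. Both models use $\pi_0$.
2. It contains some $d_j$ and otherwise only $s$ and $d_j$. Then $Q_i$ uses $\phi_j$ if $i\ne j$, and $\pi_{\star,j}$ if $i=j$. Let $\bar Q$ use $\phi_j$. The total variation distance, averaged over $i$, is $1/(JM)$.
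3. It is $s^l$ with $l\ge k$. The expert and all $J-1$ decoys have the same unnormalized posterior weight $p'g^l$. Obtain $\bar Q$ by replacing $\pi_{\star,i}$ with $\phi_i$ in the prediction. The distance is at most $1/(JM)$.
4. It is $s^l$ with $l<k$. Every decoy predicts $s$. Obtain $\bar Q$ by replacing $\pi_{\star,i}$ with $\pi_0$ in the prediction. The distance is at most $p'g^l/(v_0q^l)\le4pe^{(k-1)\Delta}$.

We have $1/(JM)\le pg^k/(M\delta)$. If $M\delta\ge1$, then $k=0$ and case 4 is empty. Otherwise, $g^k\le(M\delta)^{1-\theta}$ and $e^{(k-1)\Delta}\le(M\delta)^{-\theta}$. So at every context without $a^\star$,
$$\frac1J\sum_i\mathrm{TV}\big(Q_i(\cdot\mid h),\bar Q(\cdot\mid h)\big)\le\epsilon_0:=\frac{4p}{\max\{M\delta,(M\delta)^\theta\}}.$$

Run any algorithm against $\bar Q$, and let $h_1,\dots,h_n$ be its contexts. Couple this execution maximally, one query at a time, with the execution against $Q_i$. Success against $Q_i$ requires the two to separate. This has probability at most
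$$\sum_{t=1}^n\mathbb E_{\bar Q}\,\mathrm{TV}\big(Q_i(\cdot\mid h_t),\bar Q(\cdot\mid h_t)\big).$$
The average over $i$ is at most $n\epsilon_0$. Hence $n^\star\ge1/(2\epsilon_0)$. ∎

### B.4 Proof of Corollary 5.6

We use the standard Hellinger argument for maximum likelihood. Suppose $Q'\in\mathcal F$ satisfies $\sum_{z\in\mathcal A^N}(\sqrt{P(z)}-\sqrt{Q'(z)})^2>\eta_T$. Apply Markov's inequality to the square root of the likelihood ratio. Then $Q'$ is at least as likely as $P$ with probability at most $e^{-T\eta_T/2}=1/(10|\mathcal F|)$.

By a union bound, the maximizer has squared Hellinger error at most $\eta_T$ with probability at least $0.9$. Appendix B.2 uses (1) only through (6) and its first marginal. Since $k+L\le N$, the first claim follows.

For the converse, take (2), and let $k$ be the least integer with $pg^k\le1/(20T)$. Obtain $Q$ from $P$ by deleting the expert's trajectories that begin with $s^k$ and renormalizing. Let $\mathcal F=\{P,Q\}$.

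For $N\ge k$, a training trajectory is strictly more likely under $Q$ unless it begins with $s^k$ and contains no $b$. That event has probability at most $pg^k+q^N$, which is at most $1/(10T)$ for large $N$. So maximum likelihood returns $Q$ with probability at least $0.9$.

This model cannot leave $U$ from a context in $U^*$ that contains $b$, or from $s^l$ with $l\ge k$. From $s^l$ with $l<k$, it leaves $U$ with probability at most
$$2pe^{(k-1)\Delta}\le2p\,(20Tp)^{\theta/(1-\theta)}.$$
Now (3) gives $T^\theta n^{1-\theta}\gtrsim1/p$. ∎

### B.5 Contexts containing unseen answers

Embed a hard instance into $K'$ labels by a uniformly random injection. Give unused labels probability and reward zero. Let the model treat any context containing an unused label as the empty context. This does not change (1).

Given an unrestricted algorithm, replace each query that contains an unseen label by the empty query. The resulting algorithm obeys Definition 3.1. In its execution, the unseen answers remain uniformly placed among the unseen labels.

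The two executions agree unless the first unseen label in some query is a used label. This has probability at most $n|\mathcal A|/(K'-n)$. Taking $K'$ large preserves the lower bounds of Theorem 5.3. ∎

## C Limitation and Discussion

The bounds in $\eta$ concern the worst model with a given loss. They show what a log-loss guarantee can certify, and a learner with a suitable inductive bias may do better. Likewise, the converse in Corollary 5.6 concerns maximum likelihood, not every learner. We report no experiments, and we have not optimized the dependence of the constants on $q$ and $\Delta$.

The decoys in Appendix B.3 are not i.i.d. policies when $k>0$. Suppose the contamination must itself be a mixture of i.i.d. policies, and that $M\delta<1$. Our results then place its cost between $\delta^\theta/p$ and $(M\delta)^\theta/p$. These agree for bounded $M$. Closing the gap for large $M$ remains open.

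## References

- Asmussen, S. and Albrecher, H. (2010). *Ruin Probabilities*, 2nd ed. World Scientific.
- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- Baker, G., Pathak, V., Murfet, D. and Wei, S. (2026). Elicitation without backpropagation: Steering model behavior by optimizing the latent posterior. arXiv:2607.18804.
- Chandrasekaran, K. and Karp, R. (2014). Finding a most biased coin with fewest flips. *COLT*.
- Chen, F. et al. (2025). The coverage principle: How pre-training enables post-training. arXiv:2510.15020.
- Cover, T. and Thomas, J. (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- Golowich, N. et al. (2026). Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.
- Huang, A. et al. (2025). Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. *ICML*.
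- Huber, P. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.
- Javanmard, A., Mirzasoleiman, B. and Mirrokni, V. (2025). Understanding the role of training data in test-time scaling. arXiv:2510.03605.
- Jones, A. (2021). Scaling scaling laws with board games. arXiv:2104.03113.
- Levi, N. (2026). Learning shrinks the hard tail: Training-dependent inference scaling in a solvable linear model. arXiv:2601.03764.
- Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.
- Snell, C., Lee, J., Xu, K. and Kumar, A. (2024). Scaling LLM test-time compute optimally can be more effective than scaling model parameters. arXiv:2408.03314.
- Wies, N., Levine, Y. and Shashua, A. (2023). The learnability of in-context learning. *NeurIPS*.
- Wolf, Y., Wies, N., Avnery, O., Levine, Y. and Shashua, A. (2024). Fundamental limitations of alignment in large language models. *ICML*.
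- Wolf, Y., Wies, N. and Shashua, A. (2026). When does in-context search help? A sampling-complexity theory of reflection-driven reasoning. arXiv:2607.06720.
- Xie, S. M., Raghunathan, A., Liang, P. and Ma, T. (2022). An explanation of in-context learning as implicit Bayesian inference. *ICLR*.
- Yu, Y., Di, Q., Gu, Q. and Zhou, D. (2025). On the limits of test-time compute: Sequential reward filtering for better inference. arXiv:2512.04558.
- Zhu, Y. and Lu, Y. (2026). On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381.
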